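# The number of occurrence–exposure cells needed for efficient estimation of intervention effects on time-to-event outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The highly adaptive lasso for a conditional hazard can be fitted by Poisson regression on a table of event counts and risk times. Its original justification asks for a grid of mesh $o(n^{-1/2})$, which has more than $n^{(d+1)/2}$ cells for $n$ subjects and $d$ covariates. We determine, up to logarithmic factors, the smallest table from which the average treatment effect on the risk at a fixed time can be estimated efficiently. Strata may have any shape and may be randomized, but they are specified without looking at the data and each subject belongs to one of them. We assume that $d$ is fixed, that the logarithms of the hazards and treatment probabilities have bounded sectional variation, and that the covariate density is bounded above and below and has mixed $L_1$-smoothness $\gamma\in[0,1]$. The required number of cells is $n^{1/\max(2,1+2\gamma)}$ for a fixed table and $n^{1/(2+2\gamma)}$ for a table drawn at random. With rectangular strata it is $n^{1/2}$ for every $\gamma$, and the original mesh condition is necessary along each covariate axis. The lower bounds hold in a randomized trial with exact follow-up times. The upper bounds use counts only, through an estimator whose computational cost we do not bound.

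**Keywords:** Aggregated data, survival analysis, treatment effects, highly adaptive lasso, efficient estimation, minimax lower bound

## 1 Introduction

Large survival data sets are commonly reduced to occurrence–exposure tables before analysis. Subjects are divided into strata and follow-up into intervals, and only the numbers of exits and the total time at risk are kept for each cell. Such a table is sufficient if the hazards are constant on its cells. Otherwise some confounding and some dependent censoring remain inside the cells, and the resulting bias has to be compared with the standard error.

Rytgaard, Eriksson and van der Laan (2021) brought these tables into nonparametric causal inference. They estimate intervention-specific risks by targeted maximum likelihood, starting from a highly adaptive lasso (van der Laan, 2017) computed as a penalized Poisson regression on the aggregated data. Their smoothness assumption, bounded sectional variation, permits efficient estimation in any fixed dimension. The dimension does, however, affect the table. Their Appendix B controls the discretization error by taking the mesh to be $o(n^{-1/2})$ in time and in every covariate, which gives more cells than subjects. Their simulation uses ten time-points and eight knots per covariate.

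We ask how far this requirement can be reduced, by any table and any estimator. On a grid, the condition on the covariate mesh cannot be weakened. With other rectangular strata, about $n^{1/2}$ cells are necessary and sufficient in every dimension. If the covariate density is only bounded above and below, no other shape of strata does better by a power of $n$. If that density also has bounded sectional variation, pooling distant covariate values lowers the requirement to about $n^{1/3}$ cells, and drawing the pooling rule at random lowers it to about $n^{1/4}$. We prove matching exponents for these cases and for all intermediate degrees of smoothness.

The bias caused by grouping has a long history. Cochran (1968) studied subclassification on a confounder, and Breslow and Crowley (1974) studied the life table. Ou and Nabi (2026) analyse and reduce the bias from discretizing a variable in a causal functional. Munch et al. (2024) replace the grid of the highly adaptive lasso by knots at the observations, which requires individual records. To our knowledge, the optimal error over all stratifications of a given size has not been determined before.

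Our constructions use known devices. Sparse grids are due to Smolyak (1963). Hashing followed by medians comes from Charikar, Chen and Farach-Colton (2004) and Cormode and Muthukrishnan (2005). Its deterministic counterpart, based on polynomials over finite fields, appears in DeVore (2007) and Nelson, Nguyen and Woodruff (2014). The benefit of shared randomness is familiar from these sketching problems and from distributed testing (Acharya, Canonne and Tyagi, 2020), and the trace argument in our lower bound is standard for widths (Pinkus, 1985). Those results do not concern causal parameters. What we add is a reduction in both directions between the nonlinear causal parameter and the recovery of single coefficients, together with a way of attaining the efficiency bound while counting each subject once.

## 2 Setting and notation

We have $n$ independent copies of $O=(L,A,\tilde T,\Delta)$, with covariates $L\in[0,1]^d$, treatment $A\in\{0,1\}$, observed time $\tilde T$ and event indicator $\Delta$. Follow-up ends at $\tau=1$. Put $E=1$ for an event before time 1, $E=0$ for censoring before time 1, and $E=2$ otherwise, and write $Y=(A,E,\min(\tilde T,1))$. A distribution $P$ is described by the covariate density $\mu$, the treatment probabilities $\pi(a\mid\ell)$, and the event and censoring hazards $\lambda(t\mid a,\ell)$ and $\lambda^c(t\mid a,\ell)$. The corresponding survival functions are $S$ and $S^c$, and $\mathbb P_n$ is the empirical distribution.

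A càdlàg function $f$ on a unit cube has finite sectional variation norm exactly when $f(z)=\sigma([0,z])$ for a finite signed measure $\sigma$. The norm $\|f\|_v$ is then the total variation of $\sigma$ (Munch et al., 2024, Proposition 3).

We use Haar functions with values in $\{0,\pm1\}$. On $[0,1)$, level 0 consists of the constant 1. Level $j\ge1$ consists of the $2^{j-1}$ functions that equal $1$ and $-1$ on the two halves of a dyadic interval of length $2^{1-j}$. For $j\in\mathbb N_0^d$, let $\mathcal U_j$ be the set of products of such functions with levels $j_1,\ldots,j_d$, and let $|j|=j_1+\cdots+j_d$. The supports of the members of $\mathcal U_j$ partition the cube into boxes of equal volume, which lies between $2^{-|j|}$ and $2^{d-|j|}$.

**Assumption 1 (Conditions on the model).** Fix $d\ge1$, $M\ge1$ and $\gamma\in[0,1]$. The model $\mathcal M_\gamma$ consists of the distributions for which:

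(a) $\log\lambda(\cdot\mid a,\cdot)$, $\log\lambda^c(\cdot\mid a,\cdot)$ and $\log\pi(a\mid\cdot)$ have sectional variation norm at most $M$, for $a=0,1$;

(b) $e^{-M}\le\mu\le e^M$;

(c) $\sum_{u\in\mathcal U_j}|\int u\mu|\le M2^{-\gamma|j|}$ for every $j$.

Part (a) is the highly adaptive lasso assumption with a known bound. Parts (b) and (c) are additional to the assumptions of Rytgaard et al. (2021). Part (c) is no restriction when $\gamma=0$, and it holds with $\gamma=1$ whenever $\|\mu\|_v\le2^{-d}M$; see (B.1). Throughout, $c$ and $C$ are positive constants that depend only on $d$, $M$ and $\gamma$.

**Definition 1 (Table).** A *fixed table* is specified by a Markov kernel $\kappa(z\mid\ell,a)$ into a finite set of strata and, for each pair $(z,a)$, a partition of $[0,1)$ into intervals. Subjects independently receive strata $Z_i\sim\kappa(\cdot\mid L_i,A_i)$. A *cell* is a pair $(z,a)$ together with one of its intervals. The table reports the number of subjects with each $(z,a)$ and, for each cell, the number of events, the number of censorings and the total time at risk.

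A *random table* is a fixed table whose specification is drawn independently of the data and is known to the analyst. Probabilities and expectations then include this draw. A table is *rectangular* if every $\kappa(z\mid\cdot,a)$ is a constant multiple of the indicator of an axis-parallel box.

The distinction between fixed and random tables matters in a worst-case analysis. The least favourable distribution may depend on a fixed table, but not on the outcome of the draw.

## 3 Target of estimation

For an intervention $\pi^*$ with $\|\pi^*(a\mid\cdot)\|_v\le M$ for $a=0,1$, the intervention-specific risk is

$$
\Psi(P)=1-\int\sum_a S(1\mid a,\ell)\,\pi^*(a\mid\ell)\,\mu(\ell)\,d\ell .
$$

Let $\Psi^a$ be the risk when everyone receives treatment $a$, so that the average treatment effect is $\Psi^1-\Psi^0$. Conditions for a causal interpretation are given by Rytgaard et al. (2021).

For two distributions $P$ and $P'$, we take the event hazard from $P$ and the treatment and censoring mechanisms from $P'$, and define

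$$
\begin{aligned}
\phi_{P,P'}(O)={}&1-\sum_a\pi^*(a\mid L)S(1\mid a,L)\\
&+\frac{\pi^*(A\mid L)}{\pi'(A\mid L)}\Big\{1\{E=1\}H(\tilde T)-\int_0^{\min(\tilde T,1)}H(t)\lambda(t\mid A,L)\,dt\Big\},
\end{aligned}
$$

where $H(t)=S(1\mid A,L)/\{S(t\mid A,L)\,S'^{c}(t\mid A,L)\}$. The nonparametric efficient influence function for the individual records is $D^*(P)=\phi_{P,P}-\Psi(P)$. We call an estimator *efficient* if, uniformly over $P\in\mathcal M_\gamma$,

$$
\hat\psi_n-\Psi(P)=\mathbb P_nD^*(P)+o_P(n^{-1/2}).
$$

The following form of double robustness is well known (van der Laan and Robins, 2003; Rytgaard et al., 2021, Section 4.2). Since the time derivative of $S_0/S$ is $(S_0/S)(\lambda-\lambda_0)$, every $P_0$ satisfies

$$
P_0\phi_{P,P'}-\Psi(P_0)=\int\sum_a\pi^*S(1)\int_0^1\Big(\frac{\pi_0S_0^c}{\pi'S'^c}-1\Big)\frac{S_0}{S}(\lambda_0-\lambda)\,dt\;\mu_0\,d\ell .
$$

Taking $P_0=P$ and $P_0=P'$ gives

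$$
P\phi_{P,P'}=\Psi(P),\qquad P'\phi_{P,P'}=\Psi(P'). \tag{1}
$$

Thus $\Psi(P)-\Psi(P')$ is the integral of one function against $P-P'$, with no remainder.

## 4 Efficient estimation from a table

### 4.1 The smallest table

Define

$$
\rho=\begin{cases}\max(1,\tfrac12+\gamma)&\text{for fixed tables},\\ 1+\gamma&\text{for random tables},\end{cases}
\qquad
\nu=\begin{cases}2d-2&\text{if }\rho=1,\\ 4d+4&\text{if }\rho>1.\end{cases}
$$

**Theorem 1 (Optimal table size).** Let $N\ge2$. Under Assumption 1, the following statements hold for fixed and for random tables, with the respective value of $\rho$.

(i) Let the target $\Psi$ be $\Psi^1$ or the average treatment effect. For every table with at most $N$ cells and every estimator based on it,

$$
\sup_{P\in\mathcal M_\gamma}P\big\{|\hat\psi_n-\Psi(P)|\ge c\,(n^{-1/2}+N^{-\rho})\big\}\ge\tfrac18 .
$$

This remains true if $\pi\equiv1/2$ is known and the records $(Z_i,Y_i)$ are all released. For fixed tables, efficiency requires $N^{-\rho}=o(n^{-1/2})$.

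(ii) There is a table with at most $N$ cells, not depending on $\pi^*$, and for each $\pi^*$ an estimator using only its counts, such that

$$
\sup_{\pi^*}\sup_{P\in\mathcal M_\gamma}\mathbb E_P|\hat\psi_n-\Psi(P)|\le C\{n^{-1/2}+N^{-\rho}(\log N)^\nu\}.
$$

If $\rho=1$, the table can be taken to be fixed and rectangular.

(iii) These estimators are efficient if $N^{-\rho}(\log N)^\nu=o(n^{-1/2})$.

Parts (ii) and (iii) extend to the average treatment effect by subtraction. Hence uniform root-$n$ consistency is impossible if $N=o(n^{1/(2\rho)})$, and efficiency is possible once $N$ exceeds $n^{1/(2\rho)}$ by a suitable power of $\log n$. For $d=1$ and $\gamma\le1/2$ there is no logarithmic gap: an efficient estimator from a fixed table exists if and only if $N/n^{1/2}\to\infty$.

### 4.2 Grids and rectangular strata

**Theorem 2 (Grids).** Suppose that Assumption 1 holds, with any $\gamma\in[0,1]$.

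(i) Let one covariate be observed only through the interval it occupies between $K$ knots, which are fixed or drawn independently of the data. Everything else may be observed exactly. Then every estimator of $\Psi^1$ or of the average treatment effect satisfies

$$
\sup_{P\in\mathcal M_\gamma}P\{|\hat\psi_n-\Psi(P)|\ge c/(K+1)\}\ge\tfrac14,
$$

even if $\pi\equiv1/2$ is known. For fixed knots, efficiency requires $K/n^{1/2}\to\infty$.

(ii) The counts on a dyadic product grid with covariate mesh $h$ and time mesh $g$ admit an estimator with expected absolute error at most $C(n^{-1/2}+h+g^2)$. It is efficient if $h=o(n^{-1/2})$ and $g=o(n^{-1/4})$.

Part (i) covers the targeted estimator of Rytgaard et al. (2021) when all its nuisance fits use the grid, although its targeting step uses exact times. Their mesh condition is therefore necessary along each covariate axis. Part (i) also covers every rectangular table, with $K\le2N$.

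Up to logarithmic factors, the numbers of cells needed for efficiency are as follows.

| Smoothness of the covariate density | Rectangular table | Fixed table | Random table |
|---|---|---|---|
| $\gamma=0$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| $0<\gamma\le1/2$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/(2+2\gamma)}$ |
| $1/2<\gamma<1$ | $n^{1/2}$ | $n^{1/(1+2\gamma)}$ | $n^{1/(2+2\gamma)}$ |
| $\gamma=1$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ |

The lower bounds are proved in Appendix A. They add a small group with high event and censoring rates in one short covariate interval. The parameter then depends on how many ordinary subjects share that interval, and a small table cannot record this for every interval. The upper bounds are constructed in the next two sections and proved in Appendices B and C.

## 5 Estimation from Haar coefficients

Give the space of $Y$ Lebesgue measure in time for each $(a,e)$ with $e\in\{0,1\}$, and unit mass at each of the two points with $e=2$. Let $\mathcal V_0$ consist of the six indicators of the values of $(A,E)$. For $l\ge1$, let $\mathcal V_l$ consist of the Haar functions of level $l$ in time, each multiplied by one of the four indicators with $e\in\{0,1\}$.

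The products $uv$, with $u\in\mathcal U_j$ and $v\in\mathcal V_l$, form an orthogonal basis. We call $\alpha=(j,l)$ the level of $uv$ and put $|\alpha|=|j|+l$. For a distribution $P$, a function $\phi$ and an array $x=(x_{uv})$, define

$$
\eta_{uv}(P)=P(uv),\qquad c_{uv}(\phi)=\frac{\int\phi\,uv}{\int(uv)^2},
$$

$$
\langle x,\phi\rangle=\sum_{u,v}x_{uv}c_{uv}(\phi),\qquad
\|x\|_\alpha=2^{-l}\max_{u\in\mathcal U_j}\sum_{v\in\mathcal V_l}|x_{uv}| .
$$

By Parseval's identity, $P\phi=\langle\eta(P),\phi\rangle$.

Suppose that a table provides an array $\hat\eta$ with finitely many nonzero entries such that, for all $P\in\mathcal M_\gamma$ and all $\alpha$,

$$
\mathbb E_P\|\hat\eta-\eta(P)\|_\alpha\le Cn^{-1/2}(1+|\alpha|)^{-d-3}+b_\alpha,\qquad \sum_\alpha b_\alpha\le b, \tag{2}
$$

where $b>0$ is known. Put $\omega=\max\{1,(n^{1/2}b)^{-1}\}$ and

$$
\|x\|_*=\sum_\alpha\min(1+|\alpha|,\omega)\,\|x\|_\alpha .
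$$

**Definition 2 (Table-based estimator).** Let $\hat P\in\mathcal M_\gamma$ minimize $P\mapsto\|\hat\eta-\eta(P)\|_*$ to within $n^{-1/2}$, and put

$$
\hat\psi_n=\langle\hat\eta,\phi_{\hat P,\hat P}\rangle .
$$

This is a one-step estimator with a minimum distance initial fit, in which $\hat\eta$ replaces the empirical distribution. A measurable choice of $\hat P$ is obtained from a countable $\|\cdot\|_*$-dense subset of the model.

**Proposition 1.** Under (2), $\mathbb E_P|\hat\psi_n-\Psi(P)|\le C(n^{-1/2}+b)$. The estimator is efficient if, in addition, $b=o(n^{-1/2})$ and

$$
\sup_{P\in\mathcal M_\gamma}\mathbb E_P|\hat\eta_{uv}-\mathbb P_n(uv)|=o(n^{-1/2})\quad\text{for every fixed }(u,v). \tag{3}
$$

## 6 Construction of the tables

Let $k\ge2$ be an integer with $2^k\le n$. Entries of $\hat\eta$ not defined below are set to zero.

### 6.1 Rectangular strata

For $\theta\in\{1,3/2\}$, let $I_k=\{(j,l):|j|+\theta l\le k\}$. Subject $i$ draws a level $\beta_i=(j,l)$ uniformly from $I_k$. The subject's stratum consists of $\beta_i$ and the dyadic box with sides $2^{-j_1},\ldots,2^{-j_d}$ that contains $L_i$. In this stratum, follow-up is split into $2^l$ equal intervals.

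Let $q_\alpha$ be the probability that $\beta_i\ge\alpha$ coordinatewise. For $uv$ of level $\alpha\in I_k$, the counts determine

$$
\hat\eta_{uv}=\frac1{nq_\alpha}\sum_{i=1}^n1\{\beta_i\ge\alpha\}\,u(L_i)v(Y_i). \tag{4}
$$

As $k$ grows, almost every subject contributes to any given coefficient. This is why the random allocation causes no loss of efficiency. When $\rho=1$ we use this table with $\theta=3/2$.

### 6.2 Pooled strata

When $\rho>1$, each subject is tabulated as above, with $\theta=1$, with probability $1-1/k$. Formula (4) is applied to these subjects, with $q_\alpha$ multiplied by $1-1/k$. Each remaining subject draws a level $\alpha_i$ uniformly from

$$
J_k=\{(j,l):l\le k,\ k-l<|j|\le2k\}.
$$

Thus a given level in $J_k$ is drawn with overall probability $q=1/(k\,\#J_k)$.

To each $\alpha=(j,l)\in J_k$ we attach maps $f_1,\ldots,f_R$ on $\mathcal U_j$, specified below. A subject with $\alpha_i=\alpha$ draws $r_i$ uniformly from $\{1,\ldots,R\}$. Let $u_i$ be the member of $\mathcal U_j$ whose support contains $L_i$. The subject's stratum is $(\alpha,r_i,f_{r_i}(u_i),u_i(L_i))$, and follow-up is split into $2^l$ equal intervals. The counts determine

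$$
\hat\eta^{(r)}_{uv}=\frac R{nq}\sum_{i=1}^n1\{\alpha_i=\alpha,\ r_i=r,\ f_r(u_i)=f_r(u)\}\,u_i(L_i)v(Y_i).
$$

Given the maps, this statistic has expectation

$$
\eta_{uv}(P)+\sum_{u'\ne u:\ f_r(u')=f_r(u)}\eta_{u'v}(P). \tag{5}
$$

*Fixed table.* Choose a prime $p$ with $2^{(k-l)/2}<p\le2\cdot2^{(k-l)/2}$. Since $\#\mathcal U_j\le2^{2k}$, we can assign to the members of $\mathcal U_j$ distinct polynomials of degree less than $2k$ over the field with $p$ elements. Let $R=p$, and let $f_r(u)$ be the value at $r$ of the polynomial assigned to $u$. Define $\hat\eta_{uv}$ as the mean of the $\hat\eta^{(r)}_{uv}$.

*Random table.* Let $R=6k+1$. Let the $f_r$ be independent, uniformly random partitions of $\mathcal U_j$ into $\min(2^{k-l},\#\mathcal U_j)$ classes of equal size. Such partitions exist because $\#\mathcal U_j$ is a power of two. Define $\hat\eta_{uv}$ as the median of the $\hat\eta^{(r)}_{uv}$.

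## 7 Concluding remarks

Under bounded sectional variation, the dimension affects the size of the smallest adequate table only through constants and logarithms. The exponent is determined by the smoothness of the covariate density. That smoothness plays no role in the first-order theory for individual records, where the empirical covariate distribution is used.

The powers of $\log N$ in Theorem 1 are not claimed to be optimal, except where they vanish. Definition 2 involves a nonconvex minimization for which we give no algorithm, and the constructions use $M$ and $\gamma$. The lower bounds do not cover strata chosen after a pilot analysis, or overlapping non-rectangular strata.

## Appendix A

### A family of randomized trials

Let $m$ be a power of two and $\varepsilon=1/10$. Let $s_1,\ldots,s_m$ be the nonconstant Haar functions of $\ell_1$ whose supports have length $1/m$, and put $B_x=\{\ell:s_x(\ell)=1\}$.

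Let $Q$ and $Q'$ be two laws of $Y$ under which $A$ is a fair coin. Under $Q$, both hazards equal 1 in both arms. Under $Q'$, both hazards equal 1 in arm 0 and 2 in arm 1. For $x\in\{1,\ldots,m\}$, $w\in[-1,1]^m$ and $0<\delta\le\varepsilon$, define

$$
P_{x,w}(d\ell,dy)=\frac{\{1+\delta\sum_iw_is_i(\ell)\}\,Q(dy)+\varepsilon1_{B_x}(\ell)\,Q'(dy)}{1+\varepsilon/(2m)}\,d\ell .
$$

We first check that $P_{x,w}\in\mathcal M_\gamma$ whenever

$$
\delta\|w\|_1\le\varepsilon m^{1-\gamma}. \tag{A.1}
$$

We have $\pi\equiv1/2$, and the hazards equal 1 except in arm 1 on $B_x$. There, with $r=1+\delta w_x\in[0.9,1.1]$,

$$
\lambda(t)=\lambda^c(t)=1+\frac{\varepsilon e^{-4t}}{re^{-2t}+\varepsilon e^{-4t}} .
$$

The logarithm of this function is decreasing and lies in $[0,0.1]$. Since $\|1_{B_x}\|_v\le2$, the log-hazards have norm at most $0.4$. This gives Assumption 1(a).

The covariate density lies in $[0.85,1.2]$, which gives (b). For (c), the only nonzero levels with nonvanishing coefficients are $j=(j_1,0,\ldots,0)$ with $2\le2^{j_1}\le2m$. At each of them the indicator contributes at most $\varepsilon/(2m)\le\varepsilon2^{-j_1}$. The term in $w$ contributes only when $2^{j_1}=2m$, and then at most $\delta\|w\|_1/m\le2\varepsilon2^{-\gamma j_1}$.

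Next we compute the parameter. As the two hazards coincide, $S$ is the square root of the probability of being at risk. In arm 1 on $B_x$, therefore,

$$
S(1)=s(r):=\Big(\frac{re^{-2}+\varepsilon e^{-4}}{r+\varepsilon}\Big)^{1/2}<e^{-1}.
$$

It follows that

$$
1-\Psi^1(P_{x,w})=\frac{e^{-1}+F(r)/(2m)}{1+\varepsilon/(2m)},\qquad F(r)=(r+\varepsilon)s(r)-re^{-1}.
$$

Differentiation gives $F'(r)=\{s(r)-e^{-1}\}^2/\{2s(r)\}\ge c$ on $[0.9,1.1]$. The risk $\Psi^0$ is constant over the family. Hence both targets satisfy

$$
|\Psi(P_{x,w})-\Psi(P_{x,w'})|\ge c\,\delta\,|w_x-w'_x|/m. \tag{A.2}
$$

### Proof of Theorem 1(i)

It suffices to prove the two terms of the bound separately. For $n^{-1/2}$, take uniform covariates, $\pi\equiv1/2$ and all hazards equal to 1, and compare with the distribution in which the event hazard in arm 1 is $1+cn^{-1/2}$. For small $c$, the laws of the two samples are within total variation distance $1/2$. Every estimator therefore errs by half the difference in the parameter with probability at least $1/4$ under one of them.

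For the second term choose $4N\le m<8N$ and fix a table. For given $x$, the law of $(Z,Y)$ under $P_{x,w}$ depends on $w$ only through the linear forms

$$
\sum_iw_i\int\kappa(z\mid\ell,a)s_i(\ell)\,d\ell .
$$

There are at most $N$ of these. Let $\Pi$ be the orthogonal projection in $\mathbb R^m$ onto the span of their coefficient vectors. Its trace is at most $m/4$, so $\Pi_{xx}\le1/2$ for at least half of the indices $x$. Call these indices good. For a good $x$, with $e_x$ the corresponding unit vector, $\xi=e_x-\Pi e_x$ satisfies

$$
\xi_x\ge\tfrac12,\qquad\|\xi\|_2\le1,\qquad\|\xi\|_1\le m^{1/2}.
$$

Adding a multiple of $\xi$ to $w$ leaves the law of $(Z,Y)$ unchanged.

*Fixed tables.* Take $\delta=\varepsilon\min(1,m^{1/2-\gamma})$ and a good $x$. Both $w=0$ and $w=\xi$ satisfy (A.1). They give the same law of the data, and by (A.2) their parameters differ by at least $c\delta/m\ge cN^{-\rho}$. Every estimator errs by half this amount with probability at least $1/2$ under one of them.

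Suppose now that $n^{1/2}N^{-\rho}$ is bounded away from zero along a subsequence and that $\hat\psi_n$ is efficient. Label the two distributions $P$ and $P'$ so that $\Psi(P)<\Psi(P')$. Their influence functions are uniformly bounded and have variances bounded away from zero. By the central limit theorem, the probability of $\{\hat\psi_n\le\Psi(P)\}$ tends to $1/2$ under $P$, and has upper limit less than $1/2$ under $P'$ along the subsequence. The two probabilities are equal, which is a contradiction.

*Random tables.* Take $\delta=\varepsilon m^{-\gamma}$, so that (A.1) holds on the whole cube. Draw $x$ uniformly and, independently, draw $w$ from the density

$$
G(w)=\prod_{i=1}^m\tfrac{15}{16}(1-w_i^2)_+^2 .
$$

This prior does not depend on the table.

Condition on the table and on a good $x$. The partial derivatives of $G^{1/2}$ are orthogonal in $L_2(\mathbb R^m)$ and have squared norm $5/2$. Hence

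$$
\|G^{1/2}(\cdot+\xi/4)-G^{1/2}\|_2\le\tfrac14(5/2)^{1/2}<\tfrac12 .
$$

By the Cauchy–Schwarz inequality this norm bounds the total variation distance, so $\int\min\{G(w),G(w+\xi/4)\}\,dw\ge1/2$.

Let $\chi(w)$ be the conditional probability under $P_{x,w}$ of an error of at least $c\delta/m$. If $c$ is small and both $w$ and $w+\xi/4$ lie in the cube, then (A.2) and equality of the laws give $\chi(w)+\chi(w+\xi/4)\ge1$. Multiplying by the minimum above and integrating yields $\int\chi G\ge1/4$. After averaging over $x$ and the table, the error probability is at least $1/8$. Since $\delta/m\ge cN^{-1-\gamma}$, the proof is complete. ∎

### Proof of Theorem 2(i)

We may assume that the coarsened covariate is the first. Choose $2(K+1)\le m<4(K+1)$ and $\delta=\varepsilon$. Both $w=0$ and $w=e_x$ satisfy (A.1).

For at least half of the indices $x$, the support of $s_x$ has no knot in its interior. For these $x$, the distributions $P_{x,0}$ and $P_{x,e_x}$ give the same law of the coarsened data, and their parameters differ by at least $c/(K+1)$. Averaging over $x$, the two values of $w$ and the knots gives error probability at least $1/4$. The statement on efficiency follows as for fixed tables. ∎

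## Appendix B

### Bounds on the coefficients

**Lemma 1.** For $P,P'\in\mathcal M_\gamma$ and every level $\alpha=(j,l)$:

(a) $\sum_{u\in\mathcal U_j}\max_{v\in\mathcal V_l}|c_{uv}(\phi_{P,P'})|\le C2^{-l}$;

(b) $\|\eta(P)\|_\alpha\le C2^{-|j|-2l}$;

(c) if $\gamma>0$, then $\sum_{u\in\mathcal U_j}\sum_{v\in\mathcal V_l}|\eta_{uv}(P)|\le C(1+|j|)^d\,2^{-\gamma|j|-l}$.

*Proof.* A product of two indicators of the form $1\{x\le\cdot\}$ is again of this form. Hence $\|fg\|_v\le\|f\|_v\|g\|_v$ and $\|e^f\|_v\le e^{\|f\|_v}$. Integration in time, from 0 to $t$ or to 1, does not increase the norm. Thus $\pi$, $\lambda$, $\lambda^c$, $S$, $S^c$ and their reciprocals have norm at most $C$.

For $u\in\mathcal U_j$, the integral $\int u(\ell)1\{x\le\ell\}\,d\ell$ vanishes unless $x\in\operatorname{supp}u$. So if $f(\ell)=\sigma([0,\ell])$, then

$$
\Big|\int fu\Big|\le\operatorname{vol}(\operatorname{supp}u)\,|\sigma|(\operatorname{supp}u),\qquad\sum_{u\in\mathcal U_j}\Big|\int fu\Big|\le2^{d-|j|}\|f\|_v. \tag{B.1}
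$$

The same holds in every dimension.

(a) The time derivative of $H$ is $H(\lambda+\lambda'^c)$. For each value of $(A,E)$ we can therefore write

$$
\phi_{P,P'}=f_0(\ell)+\int_0^tf_1(\ell,s)\,ds,\qquad\|f_0\|_v+\|f_1\|_v\le C,
$$

with $f_1=0$ when $E=2$. Let $\sigma_0$ and $\sigma_1$ be the measures of $f_0$ and $f_1$. By (B.1), the normalized $u$-coefficient of $\phi_{P,P'}$, as a function of $t$, has initial value at most $|\sigma_0|(\operatorname{supp}u)$ in absolute value and Lipschitz constant at most $|\sigma_1|(\operatorname{supp}u\times[0,1])$. Its normalized Haar coefficients of level $l$ are at most $C2^{-l}$ times the sum of these two numbers. Summing over $u$ proves (a).

(b) The density of $P$ is $\mu(\ell)\zeta(\ell,y)$, where $\zeta$ equals $\pi\lambda^cSS^c$, $\pi\lambda SS^c$ or $\pi S(1)S^c(1)$ according as $E=0$, 1 or 2. For each value of $(A,E)$, the function $\zeta$ is a signed mixture, of total mass at most $C$, of functions $1\{x\le\ell\}1\{s\le t\}$; the time factor is absent when $E=2$. It suffices to treat one such function.

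Its time factor satisfies $\sum_v|\int v\,1\{s\le t\}\,dt|\le C2^{-l}$ by (B.1). Its covariate factor satisfies $|\int u\mu1\{x\le\ell\}\,d\ell|\le C2^{-|j|}$. This proves (b).

(c) It remains to sum the covariate factor over $u$. In one dimension, a Haar function $u'$ of level $i$ satisfies

$$
\sum_{u\in\mathcal U_j}\frac{|\int uu'1\{x\le\ell\}\,d\ell|}{\operatorname{vol}(\operatorname{supp}u')}\le C\min(1,2^{i-j}).
$$

The bound 1 holds because $\sum_u|u|=1$. The other bound follows from (B.1) and $\|u'1\{x\le\cdot\}\|_v\le4$. In $d$ dimensions these bounds multiply. Expanding $\mu$ in its Haar series and using Assumption 1(c) gives

$$
\sum_{u\in\mathcal U_j}\Big|\int u\mu1\{x\le\ell\}\,d\ell\Big|\le C\prod_{r=1}^d\sum_{i\ge0}2^{-\gamma i}\min(1,2^{i-j_r})\le C(1+|j|)^d2^{-\gamma|j|}.
$$

This proves (c). ∎

**Lemma 2.** Let $P_k,P'_k\in\mathcal M_\gamma$ satisfy $\eta_{uv}(P_k)-\eta_{uv}(P'_k)\to0$ for every $(u,v)$. Then $\phi_{P'_k,P'_k}-\phi_{P_k,P_k}$ and $\phi_{P'_k,P_k}-\phi_{P_k,P_k}$ tend to zero in $L_1$.

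*Proof.* By (B.1), the part of a function at Haar level $\alpha$ has squared $L_2$ norm at most $C2^{-|\alpha|}\|f\|_v^2$. Balls of the sectional variation norm are therefore relatively compact in $L_2$.

From any subsequence, extract a further one along which the hazards and treatment probabilities of both sequences converge in $L_2$ and the covariate densities converge weakly. The joint densities then converge weakly to limits $\mu\zeta$ and $\mu'\zeta'$, where $\zeta$ and $\zeta'$ are formed from the limiting hazards and treatment probabilities. These limits have the same Haar coefficients, so they are equal. Integrating over $y$ gives $\mu=\mu'\ge e^{-M}$, and hence $\zeta=\zeta'$.

Since $\zeta$ determines $\pi$, $\lambda$ and $\lambda^c$ almost everywhere, the differences of these functions between $P_k$ and $P'_k$ tend to zero in $L_1$. They are all bounded above and below, so the conclusion follows from the definition of $\phi$. ∎

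### Proof of Proposition 1

Put $x=\hat\eta-\eta(P)$, $x'=\eta(P)-\eta(\hat P)$ and $\hat\phi=\phi_{\hat P,\hat P}$. By (2), $\mathbb E\|x\|_*\le Cn^{-1/2}+\omega b$. By Definition 2, $\|x'\|_*\le2\|x\|_*+n^{-1/2}$. Thus

$$
\mathbb E(\|x\|_*+\|x'\|_*)\le C(n^{-1/2}+b). \tag{B.2}
$$

By (1), $P\phi_{\hat P,P}=\Psi(P)$ and $\hat P(\hat\phi-\phi_{\hat P,P})=0$. Therefore

$$
\hat\psi_n-\Psi(P)=\langle x,\hat\phi\rangle+\langle x',\hat\phi-\phi_{\hat P,P}\rangle. \tag{B.3}
$$

By Lemma 1(a), level $\alpha$ contributes at most $C(\|x\|_\alpha+\|x'\|_\alpha)$ to the right side. With (B.2), this proves the risk bound.

Suppose next that $b=o(n^{-1/2})$, so that $\omega\to\infty$, and that (3) holds. Fix an integer $J$. Once $\omega\ge J$, the levels with $|\alpha|\ge J$ contribute at most $Cn^{-1/2}/J$ to (B.3) in expected absolute value.

The other levels contain finitely many entries of $x$ and $x'$, each of order $O_P(n^{-1/2})$. By (B.2) and Lemma 2, the corresponding coefficients of $\hat\phi$ and $\phi_{\hat P,P}$ differ from those of $\phi_{P,P}$ by $o_P(1)$. This is uniform in $P$, because Lemma 2 applies to arbitrary sequences. By (3), these levels contribute

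$$
(\mathbb P_n-P)\phi^J+o_P(n^{-1/2}),
$$

where $\phi^J$ is the Haar series of $\phi_{P,P}$ restricted to $|\alpha|<J$.

Finally, Lemma 1(a) shows that the absolute coefficients of $\phi_{P,P}$ sum to at most $C$ at each level. As $P$ has a bounded density,

$$
P(\phi_{P,P}-\phi^J)^2\le C\sum_{|\alpha|\ge J}2^{-|\alpha|}.
$$

Letting first $n$ and then $J$ tend to infinity proves efficiency. ∎

## Appendix C

We verify (2) and (3) for each table. At levels that are not estimated, Lemma 1(b) allows $b_\alpha=C2^{-|j|-2l}$.

At the other levels we use $\|x\|_\alpha\le C\max_{u,v}|x_{uv}|$ and the following consequence of Bernstein's inequality (van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10). Suppose that each of $\bar X_1,\ldots,\bar X_D$ is the average of $n$ independent, identically distributed variables in $[-1,1]$ that are nonzero with probability at most $\sigma^2$. Then

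$$
\mathbb E\max_{i\le D}|\bar X_i-\mathbb E\bar X_i|\le C\Big\{\sigma\Big(\frac{\log 2D}n\Big)^{1/2}+\frac{\log2D}n\Big\}. \tag{C.1}
$$

### Proof of Theorem 1(ii) and (iii) for $\rho=1$

For real $y\ge0$, the number $\#I_y$ is of order $(1+y)^{d+1}$, and $\#I_y/y^{d+1}$ has a positive limit. With $s=|j|+\theta l\le k$ we have $q_\alpha=\#I_{k-s}/\#I_k$. Since $(1+k-s)(1+s)\ge1+k$, it follows that $q_\alpha\ge c(1+|\alpha|)^{-d-1}$. Also $q_\alpha\to1$ for fixed $\alpha$ as $k\to\infty$.

The estimator (4) is unbiased. Apply (C.1) with $\sigma^2=C2^{-|\alpha|}$ and $D\le C2^{|\alpha|}$. Because $2^{|\alpha|}\le n$, we obtain

$$
\mathbb E\|\hat\eta-\eta(P)\|_\alpha\le Cn^{-1/2}(1+|\alpha|)^{d+2}2^{-|\alpha|/2}.
$$

So (2) holds with $b_\alpha=0$ on $I_k$. Conditioning on the data gives

$$
n\,\mathbb E\{\hat\eta_{uv}-\mathbb P_n(uv)\}^2\le q_\alpha^{-1}-1,
$$

which yields (3) when $k\to\infty$. These conclusions hold for both values of $\theta$, and also when $q_\alpha$ is multiplied by $1-1/k$.

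For $\theta=3/2$, the number of cells is

$$
2\sum_{\alpha\in I_k}2^{|\alpha|}\le Ck^{d-1}\sum_{l\ge0}2^{k-l/2}\le Ck^{d-1}2^k .
$$

The omitted levels satisfy

$$
\sum_{\alpha\notin I_k}2^{-|j|-2l}\le Ck^{d-1}\sum_{l\le2k/3}2^{-k-l/2}+C\sum_{l>2k/3}4^{-l}\le Ck^{d-1}2^{-k}.
$$

Take the largest $k$ for which $2^k\le n$ and the table has at most $N$ cells. If no $k\ge2$ qualifies, then $n$ or $N$ is bounded and the risk bound is trivial. Otherwise we can take

$$
b\le CN^{-1}(\log N)^{2d-2}+Cn^{-1}(\log n)^{d-1}.
$$

Under the condition in (iii), $k\to\infty$. Proposition 1 gives both claims. ∎

### Proof of Theorem 1(ii) and (iii) for $\rho>1$

Here $\gamma>0$. The levels in $I_k$, and condition (3), were treated above. Each level in $I_k\cup J_k$ uses at most $C2^k$ cells, so there are at most $Ck^{d+1}2^k$ cells in all. The omitted levels have $l>k$ or $|j|>2k$, and contribute at most $Ck^{d-1}4^{-k}$ to $b$.

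Fix $\alpha=(j,l)\in J_k$ and put $W_v=\sum_{u\in\mathcal U_j}|\eta_{uv}(P)|$.

*Bias of the fixed table.* Two distinct polynomials of degree less than $2k$ agree at fewer than $2k$ points. By (5), the bias of $\hat\eta_{uv}$ is at most $2kW_v/p\le2k\,2^{-(k-l)/2}W_v$, for every $u$.

*Bias of the random table.* Two distinct members of $\mathcal U_j$ fall in the same class with probability at most $2^{l-k}$. By Markov's inequality, the sum in (5) exceeds $8\cdot2^{l-k}W_v$ in absolute value with probability at most $1/8$. This happens for more than half of the $R$ maps with probability at most $2^R8^{-R/2}\le2^{-3k}$.

There are at most $2^{2k}$ values of $u$, and the sum never exceeds $W_v$ in absolute value. Hence the median of the expectations (5) differs from $\eta_{uv}(P)$ by an amount whose maximum over $u$ has expectation at most $9\cdot2^{l-k}W_v$.

*Total bias.* In both cases the bound is at most $Ck\,2^{-(\rho-\gamma)(k-l)}W_v$. Using Lemma 1(c), $k-l<|j|\le2k$ and $\rho\le2$, we can take

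$$
b_\alpha=Ck^{d+1}2^{-(\rho-\gamma)(k-l)}2^{-\gamma|j|-2l}\le Ck^{d+1}2^{-\rho(k-l)-2l}\le Ck^{d+1}2^{-\rho k}.
$$

Summing over $J_k$ and adding the omitted levels gives $b\le Ck^{2d+2}2^{-\rho k}$.

*Sampling error.* For the fixed table, $q\hat\eta_{uv}$ is an average as in (C.1), with

$$
\sigma^2\le C2^{-l}(2^{-|j|}+2k/p)\le Ck2^{-k/2}.
$$

For the random table, condition on the maps. Each $(q/R)\hat\eta^{(r)}_{uv}$ is then such an average with $\sigma^2\le C2^{-k}$, and the median changes by no more than the largest change in its arguments.

In both cases $D\le2^{Ck}$ and $1/q\le Ck^{d+2}$. Since $2^k\le n$, the sampling error contributes at most $Ck^C2^{-k/4}n^{-1/2}$ to $\mathbb E\|\hat\eta-\eta(P)\|_\alpha$. As $|\alpha|\le3k$, this is bounded by the first term in (2).

Choosing $k$ as in the preceding proof gives

$$
b\le CN^{-\rho}(\log N)^{4d+4}+Cn^{-1}(\log n)^{2d+2},
$$

and Proposition 1 completes the proof. ∎

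### Proof of Theorem 2(ii)

Put $\hat\eta_{uv}=\mathbb P_n(uv)$ at the levels with $2^{-j_r}\ge h$ for all $r$, $2^{-l}\ge g$ and $2^{|\alpha|}\le n$. These entries are determined by the counts. By (C.1), they satisfy (2) with $b_\alpha=0$. Summing $C2^{-|j|-2l}$ over the other levels gives

$$
b\le C\{h+g^2+n^{-1}(\log 2n)^d\}.
$$

If $h$ and $g$ tend to zero, every fixed level is eventually included, so (3) holds. Both claims follow from Proposition 1. ∎
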